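# Mesh-independent convergence and sharp rates of sweep iterations for a class of convex control problems arising in economics

Claude

*Autonomous unpublished manuscript*

**Abstract** Iterative methods are studied for a discounted control problem with stable linear dynamics, a scalar piecewise constant control subject to bounds, a quadratic control cost, and a convex state cost whose Hessian is bounded along the admissible trajectories. The horizon may be infinite. Emmrich and Schmitt proved convergence of a simultaneous and of a sequential sweep under smallness conditions on the data.

We show that the sequential sweep needs no such condition. It converges linearly from every starting value once the time steps are below an explicit bound. For a given bound on the Hessian, the factor is independent of the horizon and of the number of sub-intervals. Linear-quadratic examples show that, among estimates uniform in mesh and horizon, the resulting number of sweeps is sharp up to a constant.

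For strongly convex state costs and fine partitions, a suitable prox regularisation makes this number grow only like the square root of the condition number. A variant with linear work per sweep achieves the same on every partition. The results are applied to a model of global warming.

**Keywords** Optimal control, forward-backward sweep, Gauss–Seidel iteration, mesh independence, convergence rate, global warming

**MSC (2020)** 49M05, 65K10, 65F10, 91B76

## 1 Introduction

Discounted control problems in economics often involve a control, such as a price or a tax, that can be changed only at prescribed dates. The Lagrangian then splits into contributions of the sub-intervals, and it is natural to minimise these one at a time. Emmrich and Schmitt [3] proposed two iterations of this kind and proved convergence for small data. In their experiments, the iterations also converged where their theorems do not apply. This paper determines when, and how fast, the iterations converge.

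Let $N\ge1$ and
$$0=t_0<t_1<\dots<t_{N+1}=T\le\infty,\qquad I_k:=[t_k,t_{k+1}),\qquad \tau_k:=t_{k+1}-t_k .$$
We write $\tau_{\max}:=\max_{k\le N}\tau_k$ and $\tau:=\max_{k<N}\tau_k$, so that $\tau$ ignores the last, possibly infinite, interval. A vector $u=(u_0,\dots,u_N)$ is identified with the step function equal to $u_k$ on $I_k$. With the discount rate $r>0$ and the Euclidean or spectral norm $\|\cdot\|$, let
$$w_k:=\int_{I_k}\mathrm e^{-rt}dt,\qquad \|f\|_r^2:=\int_0^T\mathrm e^{-rt}\|f(t)\|^2dt .$$
The admissible set is $U:=\Omega_0\times\dots\times\Omega_N$ with nonempty closed intervals $\Omega_k\subseteq\mathbb R$. We consider

**Problem 1.1** *Let $\alpha>0$, $A\in\mathbb R^{d\times d}$, $\boldsymbol a,\boldsymbol b,\boldsymbol x_0\in\mathbb R^d$, and let $z\in C^2(\mathbb R^d)$ be convex. Find $u^*\in U$ minimising*
$$J(u):=\frac\alpha2\|u\|_r^2+F(u),\qquad F(u):=\int_0^T\mathrm e^{-rt}z(\boldsymbol x(t;u))\,dt,$$
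*where $\boldsymbol x(\cdot;u)$ solves $\dot{\boldsymbol x}=A\boldsymbol x+\boldsymbol a u+\boldsymbol b$, $\boldsymbol x(0)=\boldsymbol x_0$.*

The following assumptions are in force throughout.

**(A1)** There are $c\ge1$ and $\lambda\ge0$ with $\|\mathrm e^{tA}\|\le c\,\mathrm e^{-\lambda t}$ for $t\ge0$.

**(A2)** There are a convex set $\mathcal D$ containing all admissible trajectories, a matrix $C$ with $d$ columns, and numbers $0\le m\le\kappa$, $\kappa>0$, such that $m\,C^{\mathsf T}C\le \mathrm D^2z\le\kappa\,C^{\mathsf T}C$ on $\mathcal D$.

The basic case is $C=I$. Other choices describe costs that depend on part of the state only. We set
$$\mu:=\lambda+\frac r2,\qquad |\boldsymbol y|_*:=\sup_{t\ge0}\mathrm e^{\lambda t}\|C\mathrm e^{tA}\boldsymbol y\|,\qquad \beta:=\frac{|\boldsymbol a|_*}{\mu},\qquad \Lambda:=\frac{\kappa\beta^2}{\alpha}.$$
By Lemma 2.2 below, $1+\Lambda$ bounds the condition number of $J$ with respect to $\|\cdot\|_r$.

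Let
$$(Sv)(t):=\int_0^t\mathrm e^{(t-s)A}\boldsymbol a\,v(s)\,ds,\qquad \boldsymbol h_k:=S\mathbf 1_{I_k}.$$
Then $\boldsymbol x(\cdot;u)-\boldsymbol x(\cdot;v)=S(u-v)$, the function $\boldsymbol h_k$ vanishes for $t\le t_k$, and
$$\partial_kJ(u)=\alpha w_ku_k+\partial_kF(u),\qquad \partial_kF(u)=\int_{t_k}^T\mathrm e^{-rt}\boldsymbol h_k^{\mathsf T}\nabla z(\boldsymbol x(t;u))\,dt .$$

Suppose that states and multipliers are computed from a reference control $\bar u\in U$. Up to terms independent of $v$, the Lagrangian of [3] on $I_k$ is then
$$\mathcal L_k(v;\bar u):=\frac\alpha2w_kv^2+\int_{I_k}\mathrm e^{-rt}z\big(\boldsymbol x(t;\bar u)+(v-\bar u_k)\boldsymbol h_k\big)dt+v\int_{t_{k+1}}^T\mathrm e^{-rt}\boldsymbol h_k^{\mathsf T}\nabla z(\boldsymbol x(t;\bar u))\,dt .$$
For $k<N$, the last integral equals $\boldsymbol p_k^{\mathsf T}\boldsymbol h_k(t_{k+1})$, where $\boldsymbol p_k$ is the multiplier given by the backward recursion (1.15) of [3]. For $k=N$, it vanishes.

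Fix a prox parameter $\sigma\ge0$ and put $\theta:=\sigma/\alpha$. Each algorithm starts from an arbitrary $u^{(0)}\in U$. We describe one sweep $u=u^{(\ell)}\mapsto u'=u^{(\ell+1)}$.

**Algorithm 1.1** *For $k=0,\dots,N$, let $u_k'$ minimise $\mathcal L_k(v;u)+\frac\sigma2w_k(v-u_k)^2$ over $v\in\Omega_k$.*

**Algorithm 1.2** *For $k=0,\dots,N$ in turn, let $u_k'$ minimise $\mathcal L_k(v;u^k)+\frac\sigma2w_k(v-u_k)^2$ over $v\in\Omega_k$, where*
$$u^k:=(u_0',\dots,u_{k-1}',u_k,\dots,u_N).$$

For $\sigma=0$, these are Algorithms 1.1 and 1.2 of [3]. The projection onto $\Omega_k$ and the prox term are suggested, without a convergence proof, in [3, Section 5].

Algorithm 1.2 recomputes the multipliers for each $k$, which takes $O(N^2)$ integrals over sub-intervals per sweep. We therefore add a cheaper variant. Let $G_{kj}:=\int_0^T\mathrm e^{-rt}(C\boldsymbol h_k)^{\mathsf T}C\boldsymbol h_j\,dt$.

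**Algorithm 1.3** *For $k=0,\dots,N$ in turn, let $u_k'$ be the projection onto $\Omega_k$ of*
$$u_k-\frac{\partial_kJ(u)+\kappa\sum_{j<k}G_{kj}(u_j'-u_j)}{(\alpha+\sigma)w_k+\kappa G_{kk}/2}.$$

The sum is the scalar product of $S(u'-u)(t_k)$ with $\int_{t_k}^T\mathrm e^{-rt}\mathrm e^{(t-t_k)A^{\mathsf T}}C^{\mathsf T}C\boldsymbol h_k\,dt$, and the latter vector is computed only once. A sweep thus takes $O(N)$ operations and integrals over sub-intervals. The method is a projected over-relaxation step [17] for a quadratic majorant of $J$. Correcting the multiplier by a term linear in the change of the state is an idea of Krotov [5].

For $C=I$, Emmrich and Schmitt [3, Theorem 3.2] estimate the contraction factor of Algorithm 1.2 in the maximum norm by
$$\rho_{\rm ES}=\frac{c^{N+2}\kappa\|\boldsymbol a\|^2}{\alpha}\cdot\begin{cases}(1-\mathrm e^{-rT})/(r\lambda),&\lambda>0,\\ \big(1+r\tau_{\max}-(1+rT)\mathrm e^{-rT}\big)/r^2,&\lambda=0,\ T<\infty.\end{cases}\tag{1.1}$$
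Their constant for Algorithm 1.1 is at least as large. The condition $\rho_{\rm ES}<1$ requires small data, and for $c>1$ it is lost when the partition is refined.

Later work on the forward-backward sweep, of which Algorithm 1.1 is a version, allows nonlinear dynamics. McAsey, Mou, and Han [11] and Smith and Bullo [14] again need small Lipschitz constants, a short horizon, or strongly contracting dynamics. Li, Chen, Tai, and E [6] and Liu and Frank [8] obtain global convergence by a sufficiently strong regularisation. Feng and Lu [4] prove a linear rate for convex problems when the prox parameter exceeds a smoothness constant of the functional. In our setting, this corresponds to a number of sweeps of order $\Lambda$.

Algorithm 1.2 is related to cyclic coordinate descent. The general rates in [2, 7, 9] depend on the number of coordinates, and Sun and Ye [15] showed that the cyclic order can be very slow. Xu and Zikatanov [18] and, for composite quadratic functionals, Park [13] characterise the contraction factor of successive corrections by a variational problem.

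As in these works, we compare the descent in one sweep with the error remaining after it. The new step is to express the coupling between the sub-intervals through the *error of the state*. This removes all dependence on $N$ and lets the curvature of $z$ improve the rate.

Our main result is Theorem 3.2. It shows that Algorithm 1.2 converges linearly without regularisation, however large $\Lambda$ is, provided that $\mu\tau\Lambda<2$. For sufficiently fine partitions and $\alpha\to0$, with the other data fixed, the number of sweeps that reduces $J-J(u^*)$ by a fixed factor has the following order.

| State cost | $\sigma=0$ | best $\sigma$ |
|---|---|---|
| convex | $\Lambda^2$ | $\Lambda$ |
| strongly convex ($C=I$, $m>0$) | $\Lambda$ | $\Lambda^{1/2}$ |
| strongly convex in a scalar output of relative degree $d$, $T\ge1$ | $\Lambda^{2-1/d}$ | $\Lambda^{1-1/(2d)}$ |

Section 4 shows that none of these orders can be lowered in estimates uniform in mesh and horizon. It also shows that Algorithm 1.1 needs order $\Lambda$ sweeps for every $\sigma$, even for a strongly convex cost. Algorithm 1.3 attains the last column on every partition. We have not found these rates in the literature.

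The gradient method with Nesterov's momentum [12] needs $O(\sqrt{1+\Lambda})$ steps for any $m$. We therefore claim no new complexity bound for Problem 1.1 itself. The results concern the sweeps, which use no momentum.

## 2 Well-definiteness of the algorithms and auxiliary estimates

We first relate (A2) to the setting of [3]. Let $|u_k|\le M$ on $U$, and let $\lambda>0$ or $T<\infty$. Duhamel's formula gives
$$\|\boldsymbol x(t;u)\|\le c\|\boldsymbol x_0\|+c\,(M\|\boldsymbol a\|+\|\boldsymbol b\|)\min(T,1/\lambda).$$
This radius is independent of the partition and does not exceed the one in [3, Proposition 2.1]. Hence the hypotheses of [3, Theorems 3.1 and 3.2] imply (A2) with $C=I$, $m=0$, and the same $\kappa$.

Under (A1) and (A2), trajectories grow at most linearly in time, and $z$ grows at most quadratically on $\mathcal D$. All integrals above therefore exist. The functions $J$ and $\mathcal L_k(\cdot;\bar u)$ are continuous and strongly convex on $U$ and $\Omega_k$, respectively. So the algorithms are well-defined, and Problem 1.1 has a unique solution $u^*$. It satisfies $\partial_kJ(u^*)(v-u_k^*)\ge0$ for all $v\in\Omega_k$.

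With
$$\Delta(u):=J(u)-J(u^*),\qquad E(v)^2:=\alpha\|v\|_r^2+m\|CSv\|_r^2,$$
strong convexity yields, for $u\in U$,
$$\frac\alpha2\|u-u^*\|_r^2\le\Delta(u)\le\sum_k\partial_kJ(u)(u_k-u_k^*)-\frac12E(u-u^*)^2.\tag{2.1}$$

The seminorm $|\cdot|_*$ satisfies
$$\|C\boldsymbol y\|\le|\boldsymbol y|_*\le c\|C\|\|\boldsymbol y\|,\qquad |\mathrm e^{tA}\boldsymbol y|_*\le\mathrm e^{-\lambda t}|\boldsymbol y|_*\quad(t\ge0).$$
We define $\|f\|_*$ like $\|f\|_r$, with $|\cdot|_*$ in place of the Euclidean norm.

If $Q$ is symmetric and $0\le Q\le\kappa C^{\mathsf T}C$, then
$$|\boldsymbol y^{\mathsf T}Q\tilde{\boldsymbol y}|\le\kappa\|C\boldsymbol y\|\,\|C\tilde{\boldsymbol y}\|.\tag{2.2}$$
This applies to every average of $\mathrm D^2z$ along a segment in $\mathcal D$. For such matrices $Q(t)$, since $r+2\lambda=2\mu$,
$$\int_s^T\mathrm e^{-rt}\big|(\mathrm e^{(t-s)A}\boldsymbol y)^{\mathsf T}Q(t)\,\mathrm e^{(t-s)A}\boldsymbol a\big|\,dt\le\frac{\kappa\beta}2\,\mathrm e^{-rs}|\boldsymbol y|_* .\tag{2.3}$$

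The partition enters the convergence condition only through
$$\eta:=\max_{k<N}\frac{\kappa}{\alpha w_k}\int_{t_{k+1}}^T\mathrm e^{-rt}\|C\boldsymbol h_k\|^2dt .$$

**Lemma 2.1** *We have*
$$\eta\le\frac\Lambda4(1-\mathrm e^{-2\mu\tau})(1-\mathrm e^{-2\mu T})\le\min\Big(\frac\Lambda4,\frac{\mu\tau\Lambda}2\Big).$$

**Proof** For $t\ge t_{k+1}$, the Cauchy–Schwarz inequality gives
$$\|C\boldsymbol h_k(t)\|^2\le|\boldsymbol a|_*^2\Big(\int_{I_k}\mathrm e^{-\lambda(t-s)}ds\Big)^2\le|\boldsymbol a|_*^2\,w_k\,\mathrm e^{rt_{k+1}-2\lambda(t-t_{k+1})}\,\frac{1-\mathrm e^{-2\mu\tau_k}}{2\mu}.$$
Multiply by $\mathrm e^{-rt}$ and integrate. #

Besides $Sv$, we need its free continuation from the last node,
$$(\hat Sv)(t):=\mathrm e^{(t-t_j)A}(Sv)(t_j),\qquad t\in I_j .$$

**Lemma 2.2** *For every step function $v$,*
$$\|Sv\|_*\le\beta\|v\|_r,\qquad\|\hat Sv\|_*\le\beta\|v\|_r,\qquad\|\hat Sv\|_*\le4\|Sv\|_* .$$

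**Proof** Both $|Sv(t)|_*$ and $|\hat Sv(t)|_*$ are at most $|\boldsymbol a|_*\int_0^t\mathrm e^{-\lambda(t-s)}|v(s)|ds$. After multiplication by $\mathrm e^{-rt/2}$, this is a convolution with the kernel $|\boldsymbol a|_*\mathrm e^{-\mu t}$. Young's inequality gives the first two estimates.

For the third, fix $j$ and let $\boldsymbol\xi(t):=(Sv)(t_j+t)$, $0\le t<\tau_j$. Put $R:=\mathrm e^{tA/2}$. As $v$ is constant on $I_j$,
$$\boldsymbol\xi(t)-R\boldsymbol\xi(t/2)=\boldsymbol\xi(t/2)-R\boldsymbol\xi(0).$$
Consequently,
$$(\hat Sv)(t_j+t)=R^2\boldsymbol\xi(0)=R\big((I+R)\boldsymbol\xi(t/2)-\boldsymbol\xi(t)\big),$$
and the seminorm of this vector is at most $2|\boldsymbol\xi(t/2)|_*+|\boldsymbol\xi(t)|_*$. Moreover,
$$\int_0^{\tau_j}\mathrm e^{-rt}|\boldsymbol\xi(t/2)|_*^2dt\le2\int_0^{\tau_j}\mathrm e^{-rt}|\boldsymbol\xi(t)|_*^2dt .$$
Since $2\sqrt2+1\le4$, summation over $j$ completes the proof. The case $\tau_j=\infty$ is included. #

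We call $\Gamma\ge0$ a *coupling constant* if, for all step functions $v$,
$$\frac{\kappa\beta}2\max\big(\|Sv\|_*,\|\hat Sv\|_*\big)\le\sqrt\alpha\,\Gamma\,E(v).\tag{2.4}$$

**Lemma 2.3** *The following are coupling constants.*

*(a) In all cases, $\Lambda/2$.*

*(b) If $C=I$, the number*
$$\Gamma_m:=\frac{\Lambda}{2\sqrt{1+m\Lambda/(16c^2\kappa)}} .$$
*For $m>0$, it satisfies $\Gamma_m\le2c\sqrt{\kappa\Lambda/m}$.*

*(c) If $C=I$ and $T<\infty$, the number $\dfrac{\Lambda}{2\sqrt{1+m\Lambda/(c^2\kappa)}}+\dfrac{\mu\tau_{\max}\Lambda}2$.*

*(d) Let $m>0$, $\alpha\le1\le T$, and let $C$ be a row vector of relative degree $d$, that is,*
$$CA^j\boldsymbol a=0\quad(0\le j<d-1),\qquad CA^{d-1}\boldsymbol a\ne0.\tag{2.5}$$
*Then $K\alpha^{-1+1/(2d)}$ is a coupling constant, where $K$ depends only on $A,\boldsymbol a,C,c,\lambda,r,m,\kappa$.*

**Proof** Let $X$ be the maximum in (2.4). By Lemma 2.2, $X\le\beta\|v\|_r$, which proves (a).

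If $C=I$, we also have $X\le4c\|Sv\|_r$. Hence
$$E(v)^2\ge X^2\Big(\frac\alpha{\beta^2}+\frac m{16c^2}\Big)=\frac{\alpha X^2}{\beta^2}\Big(1+\frac{m\Lambda}{16c^2\kappa}\Big),$$
and (b) follows. The same computation for $\|Sv\|_*$ alone holds without the factor $16$. Together with $\|Sv-\hat Sv\|_*\le\tau_{\max}|\boldsymbol a|_*\|v\|_r$, this gives (c).

For (d), let $K$ denote generic constants and put $f:=CSv$. By (2.5),
$$f^{(j)}=CA^jSv\quad(j<d),\qquad f^{(d)}=CA^dSv+CA^{d-1}\boldsymbol a\,v .$$
Young's inequality gives $\|Sv\|_r\le c\|\boldsymbol a\|\|v\|_r/\mu$, so $\|f^{(d)}\|_r\le K\|v\|_r$. The matrix $(CA^{i+j}\boldsymbol a)_{i,j=0}^{d-1}$ is anti-triangular with nonzero anti-diagonal. The rows $C,\dots,CA^{d-1}$ are thus linearly independent, and $\|Sv\|_r\le K\sum_{j<d}\|f^{(j)}\|_r$.

On an interval of length $l$, the standard interpolation inequality [1, Theorem 5.2] reads, after scaling,
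$$\|f^{(j)}\|_{L^2}\le K\big(l^{d-j}\|f^{(d)}\|_{L^2}+l^{-j}\|f\|_{L^2}\big),\qquad j<d .$$
Put $l_0:=\alpha^{1/(2d)}\le1$ and divide $(0,T)$ into intervals with lengths in $[l_0,2l_0]$. On each of them, $\mathrm e^{-rt}$ varies by a factor of at most $\mathrm e^{2r}$. Summing the squared inequalities and using Lemma 2.2, we obtain
$$X\le K\|Sv\|_r\le K\big(l_0\|v\|_r+l_0^{1-d}\|CSv\|_r\big)\le K\alpha^{-1/2+1/(2d)}E(v).$$
This is (2.4) with the asserted constant. #

## 3 Convergence

We begin with Algorithm 1.1. Let $K_\nu:=\int_0^T\mathrm e^{-\nu t}\|C\mathrm e^{tA}\boldsymbol a\|\,dt$.

**Theorem 3.1** *Assume (A1) and (A2), and let $\sigma=0$. The iterates of Algorithm 1.1 satisfy*
$$\|u^{(\ell+1)}-u^*\|_r\le\rho_2\|u^{(\ell)}-u^*\|_r,\qquad \rho_2:=\frac{\kappa K_{r/2}^2}\alpha\le\Lambda .$$
*If $K_0<\infty$, the same estimate holds in the maximum norm with $\rho_\infty:=\kappa K_0K_r/\alpha$.*

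**Proof** Define
$$\mathcal Kf(t):=\int_0^t\|C\mathrm e^{(t-s)A}\boldsymbol a\|f(s)\,ds,\qquad \mathcal K^*f(s):=\int_s^T\mathrm e^{-r(t-s)}\|C\mathrm e^{(t-s)A}\boldsymbol a\|f(t)\,dt .$$
These operators are adjoint with respect to the weight $\mathrm e^{-rt}$.

Let $u_k'$ minimise $\mathcal L_k(\cdot;\bar u)$ over $\Omega_k$. Since $\mathrm D_v\mathcal L_k(u_k^*;u^*)=\partial_kJ(u^*)$, the number $u_k^*$ minimises $\mathcal L_k(\cdot;u^*)$. Adding the two variational inequalities and using strong convexity gives
$$\alpha w_k|u_k'-u_k^*|\le|\mathrm D_v\mathcal L_k(u_k^*;\bar u)-\mathrm D_v\mathcal L_k(u_k^*;u^*)| .$$
On the right, the arguments of $\nabla z$ differ by $\sum_{j<k}(\bar u_j-u_j^*)\boldsymbol h_j$ on $I_k$ and by $S(\bar u-u^*)$ afterwards. After multiplication by $C$, both differences are bounded in norm by $\mathcal K|\bar u-u^*|$. Also $\|C\boldsymbol h_k\|\le\mathcal K\mathbf 1_{I_k}$. So (2.2) yields
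$$|u_k'-u_k^*|\le\frac\kappa{\alpha w_k}\int_{I_k}\mathrm e^{-rs}\big(\mathcal K^*\mathcal K|\bar u-u^*|\big)(s)\,ds.\tag{3.1}$$

Now take $\bar u=u^{(\ell)}$. Forming weighted means over the $I_k$ increases neither norm. With respect to $\|\cdot\|_r$, both $\mathcal K$ and $\mathcal K^*$ have norm at most $K_{r/2}\le\beta$. With respect to the supremum norm, their norms are at most $K_0$ and $K_r$. #

Our main result concerns Algorithm 1.2.

**Theorem 3.2** *Assume (A1) and (A2), let $\Gamma$ be a coupling constant, and suppose that*
$$\eta<1+2\theta.\tag{3.2}$$
*Then, for every $u^{(0)}\in U$, the iterates of Algorithm 1.2 satisfy*
$$\Delta(u^{(\ell+1)})\le\rho\,\Delta(u^{(\ell)}),\qquad\rho:=\frac{D^2}{D^2+1+2\theta-\eta}<1,\qquad D:=\max(\theta,\eta)+\Gamma.\tag{3.3}$$
*If $\sigma=0$, then moreover*
$$|u_k^{(\ell+1)}-u_k^*|\le4\Lambda\,\mathrm e^{rt_k/2}\sqrt{\mu\rho^\ell\Delta(u^{(0)})/\alpha},\qquad k=0,\dots,N.\tag{3.4}$$

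**Proof** Write $u=u^{(\ell)}$, $u'=u^{(\ell+1)}$, $\delta:=u'-u$, and $\varepsilon:=u'-u^*$. Let $\boldsymbol x^k:=\boldsymbol x(\cdot;u^k)$, where $u^0=u$ and $u^{N+1}=u'$. Then $\boldsymbol x^{k+1}-\boldsymbol x^k=\delta_k\boldsymbol h_k$. The definition of $u_k'$ means that
$$(\alpha w_ku_k'+\sigma w_k\delta_k+\gamma_k)(u_k'-v)\le0\qquad\forall v\in\Omega_k,\tag{3.5}$$
where
$$\gamma_k:=\int_{I_k}\mathrm e^{-rt}\boldsymbol h_k^{\mathsf T}\nabla z(\boldsymbol x^{k+1})\,dt+\int_{t_{k+1}}^T\mathrm e^{-rt}\boldsymbol h_k^{\mathsf T}\nabla z(\boldsymbol x^k)\,dt .$$
We shall prove the two estimates
$$F(u')-F(u)\le\sum_k\gamma_k\delta_k+\frac{\alpha\eta}2\|\delta\|_r^2,\tag{3.6}$$
$$\sum_k\big(\partial_kF(u')-\gamma_k-\sigma w_k\delta_k\big)\varepsilon_k\le\sqrt\alpha\,D\,\|\delta\|_r\,E(\varepsilon).\tag{3.7}$$

*Step 1: (3.5)–(3.7) imply (3.3).* We have
$$\frac\alpha2\big(\|u'\|_r^2-\|u\|_r^2\big)=\sum_k\alpha w_ku_k'\delta_k-\frac\alpha2\|\delta\|_r^2 .$$
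Adding (3.6) and using (3.5) with $v=u_k$ gives
$$\Delta(u)-\Delta(u')\ge\frac\alpha2(1+2\theta-\eta)\|\delta\|_r^2 .$$
From (2.1), (3.5) with $v=u_k^*$, and (3.7), we get
$$\Delta(u')\le\sqrt\alpha\,D\|\delta\|_rE(\varepsilon)-\frac12E(\varepsilon)^2\le\frac\alpha2D^2\|\delta\|_r^2 .$$
Eliminating $\|\delta\|_r^2$ yields (3.3).

*Step 2: proof of (3.6).* Before $t_k$, the trajectories $\boldsymbol x^{k+1}$ and $\boldsymbol x^k$ coincide. On $I_k$, convexity gives
$$z(\boldsymbol x^{k+1})-z(\boldsymbol x^k)\le\delta_k\boldsymbol h_k^{\mathsf T}\nabla z(\boldsymbol x^{k+1}).$$
For $t\ge t_{k+1}$, Assumption (A2) gives
$$z(\boldsymbol x^{k+1})-z(\boldsymbol x^k)\le\delta_k\boldsymbol h_k^{\mathsf T}\nabla z(\boldsymbol x^k)+\frac\kappa2\delta_k^2\|C\boldsymbol h_k\|^2 .$$
Thus $F(u^{k+1})-F(u^k)\le\gamma_k\delta_k+\alpha\eta w_k\delta_k^2/2$, and we sum over $k$.

*Step 3: proof of (3.7).* Let
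$$Q_j(t):=\int_0^1\mathrm D^2z\big(\boldsymbol x^j(t)+\vartheta\delta_j\boldsymbol h_j(t)\big)\,d\vartheta,$$
so that $\nabla z(\boldsymbol x^{j+1})-\nabla z(\boldsymbol x^j)=\delta_jQ_j\boldsymbol h_j$. Since $\boldsymbol x^{N+1}=\boldsymbol x^{k+1}$ on $I_k$,
$$\partial_kF(u')-\gamma_k=\sum_{j\ge k}\delta_j\int_{t_{k+1}}^T\mathrm e^{-rt}\boldsymbol h_k^{\mathsf T}Q_j\boldsymbol h_j\,dt .$$
We multiply by $\varepsilon_k$, sum over $k$, and interchange the sums. For $k<j$, the lower limit may be replaced by $t_j$. Hence the left-hand side of (3.7) equals
$$\sum_j(f_j-\sigma w_j)\delta_j\varepsilon_j+\sum_j\delta_jY_j,$$
where
$$f_j:=\int_{t_{j+1}}^T\mathrm e^{-rt}\boldsymbol h_j^{\mathsf T}Q_j\boldsymbol h_j\,dt,\qquad Y_j:=\int_{t_j}^T\mathrm e^{-rt}\Big(\sum_{k<j}\varepsilon_k\boldsymbol h_k\Big)^{\mathsf T}Q_j\boldsymbol h_j\,dt .$$

As $0\le f_j\le\alpha\eta w_j$, the first sum is at most
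$$\alpha\max(\theta,\eta)\|\delta\|_r\|\varepsilon\|_r\le\sqrt\alpha\max(\theta,\eta)\|\delta\|_rE(\varepsilon).$$

For the second sum, observe that the controls before $t_j$ act on the future only through the state at $t_j$. For $s\in I_j$ and $t\ge s$,
$$\sum_{k<j}\varepsilon_k\boldsymbol h_k(t)=\mathrm e^{(t-t_j)A}(S\varepsilon)(t_j)=\mathrm e^{(t-s)A}(\hat S\varepsilon)(s).$$
Inserting $\boldsymbol h_j(t)=\int_{I_j\cap(0,t)}\mathrm e^{(t-s)A}\boldsymbol a\,ds$, we find
$$Y_j=\int_{I_j}\int_s^T\mathrm e^{-rt}\big(\mathrm e^{(t-s)A}\hat S\varepsilon(s)\big)^{\mathsf T}Q_j(t)\,\mathrm e^{(t-s)A}\boldsymbol a\,dt\,ds .$$
By (2.3), the Cauchy–Schwarz inequality, and (2.4),
$$\sum_j|\delta_jY_j|\le\frac{\kappa\beta}2\|\delta\|_r\|\hat S\varepsilon\|_*\le\sqrt\alpha\,\Gamma\|\delta\|_rE(\varepsilon).$$
This proves (3.7).

*Step 4: proof of (3.4).* We apply (3.1) with $\bar u=u^k$. The Cauchy–Schwarz inequality gives
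$$\mathcal K|\bar u-u^*|(t)\le|\boldsymbol a|_*(2\mu)^{-1/2}\mathrm e^{rt/2}\|\bar u-u^*\|_r .$$
The operator $\mathcal K^*$ maps $\mathrm e^{rt/2}$ to a function bounded by $\beta\mathrm e^{rs/2}$, and $\int_{I_k}\mathrm e^{-rs/2}ds\le2\mathrm e^{rt_k/2}w_k$. Therefore,
$$|\varepsilon_k|\le\sqrt{2\mu}\,\Lambda\,\mathrm e^{rt_k/2}\big(\|u-u^*\|_r+\|u'-u^*\|_r\big).$$
Now use (2.1) and (3.3). #

**Theorem 3.3** *Assume (A1) and (A2), and let $\Gamma$ be a coupling constant. For every partition, every $\sigma\ge0$, and every $u^{(0)}\in U$, the iterates of Algorithm 1.3 satisfy*
$$\Delta(u^{(\ell+1)})\le\rho\,\Delta(u^{(\ell)}),\qquad\rho:=\frac{(\theta+3\Gamma)^2}{(\theta+3\Gamma)^2+1+2\theta}.$$

**Proof** Put $M_k(v):=\kappa\big(\sum_{j<k}G_{kj}v_j+G_{kk}v_k/2\big)$. The projection in Algorithm 1.3 is characterised by (3.5) with $\gamma_k:=\partial_kF(u)+M_k(\delta)$. By Step 1 above, it suffices to verify (3.6) with $0$ in place of $\eta$, and (3.7) with $D=\theta+3\Gamma$.

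The symmetry of $(G_{kj})$ gives
$$\sum_k\big(M_k(\delta)v_k+M_k(v)\delta_k\big)=\kappa\int_0^T\mathrm e^{-rt}(CSv)^{\mathsf T}CS\delta\,dt.\tag{3.8}$$
With $v=\delta$, this and (A2) show that
$$\sum_k\gamma_k\delta_k=\sum_k\partial_kF(u)\delta_k+\frac\kappa2\|CS\delta\|_r^2\ge F(u')-F(u).$$

Let $Q(t)$ be the average of $\mathrm D^2z$ between $\boldsymbol x(t;u)$ and $\boldsymbol x(t;u')$. Using (3.8) with $v=\varepsilon$, we obtain
$$\sum_k(\partial_kF(u')-\gamma_k)\varepsilon_k=-\int_0^T\mathrm e^{-rt}(S\varepsilon)^{\mathsf T}(\kappa C^{\mathsf T}C-Q)S\delta\,dt+\sum_kM_k(\varepsilon)\delta_k .$$
By (2.2) and Lemma 2.2, the first term is at most $\kappa\beta\|S\varepsilon\|_*\|\delta\|_r$.

To treat the second, write $G_{kj}$ as the integral over $I_k\times I_j$ of the symmetric kernel
$$(s,s')\mapsto\int_{\max(s,s')}^T\mathrm e^{-rt}(C\mathrm e^{(t-s)A}\boldsymbol a)^{\mathsf T}C\mathrm e^{(t-s')A}\boldsymbol a\,dt .$$
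Then $M_k$ corresponds exactly to the region $s\in I_k$, $s'<s$. Hence
$$M_k(\varepsilon)=\kappa\int_{I_k}\int_s^T\mathrm e^{-rt}\big(C\mathrm e^{(t-s)A}S\varepsilon(s)\big)^{\mathsf T}C\mathrm e^{(t-s)A}\boldsymbol a\,dt\,ds .$$
By (2.3), the second term is at most $\frac12\kappa\beta\|S\varepsilon\|_*\|\delta\|_r$.

In view of (2.4), the two terms together are at most $3\sqrt\alpha\,\Gamma\|\delta\|_rE(\varepsilon)$. The prox term contributes at most $\sqrt\alpha\,\theta\|\delta\|_rE(\varepsilon)$. #

The number $n:=1/(1-\rho)$ measures the number of sweeps: any $\ell\ge n$ sweeps reduce $\Delta$ by at least the factor $\mathrm e$.

**Corollary 3.1** *Assume (A1) and (A2), and let $\Gamma$ be a coupling constant.*

*(i) Algorithm 1.2 with $\sigma=0$ converges linearly if $\mu\tau\Lambda<2$ or $\Lambda<4$. If $\mu\tau\Lambda\le1$, then $n\le1+2(\Gamma+\frac12)^2$.*

*(ii) Algorithm 1.2 with $\theta=\max(\Gamma,\eta)$ has $n\le1+4\theta$. In particular, $\theta=\Lambda/2$ gives $n\le1+2\Lambda$ on every partition.*

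*(iii) Algorithm 1.3 with $\theta=3\Gamma$ has $n\le1+6\Gamma$ on every partition. For $C=I$, $m>0$, and $\Gamma=\Gamma_m$, this gives $n\le1+12c\sqrt{\kappa\Lambda/m}$.*

**Proof** In Theorem 3.2, $n=1+D^2/(1+2\theta-\eta)$. For (i), use Lemma 2.1. In (ii), $D\le2\theta$ and $1+2\theta-\eta\ge1+\theta$. The choice $\theta=\Gamma=\Lambda/2$ is possible by Lemmas 2.1 and 2.3(a). In (iii), $n=1+4\theta^2/(1+2\theta)\le1+2\theta$. #

Together with Lemma 2.3, this proves the upper bounds in the table of Section 1.

**Remark 3.1** *These results contain the convergence statements of [3, Theorems 3.1 and 3.2]. Let $C=I$, so that $|\boldsymbol a|_*\le c\|\boldsymbol a\|$.*

*Lemma 2.1 bounds $\eta$ by $c^2\kappa\|\boldsymbol a\|^2(1-\mathrm e^{-rT})/(2\alpha r\lambda)$ if $\lambda>0$, and by $c^2\kappa\|\boldsymbol a\|^2\tau/(\alpha r)$ if $\lambda=0$. Comparison with (1.1) gives $\eta\le c^{-N}\rho_{\rm ES}$. So $\rho_{\rm ES}<1$ implies (3.2).*

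*Likewise, $K_0\le c\|\boldsymbol a\|\min(T,1/\lambda)$ and $K_r\le c\|\boldsymbol a\|(1-\mathrm e^{-rT})/r$. Hence $\rho_\infty$ is at most $c^{-N}$ times the second summand of the constant in [3, (3.2), (3.3)].*

*The case $\lambda=0$, $T=\infty$ needs no separate treatment under (A2). Unbounded Hessians, which Assumption (A4) of [3] permits in that case, are not covered.*

## 4 Sharpness of the estimates

In this section, $z(\boldsymbol x)=\frac12\boldsymbol x^{\mathsf T}Q\boldsymbol x$, $\boldsymbol x_0=\boldsymbol b=0$, and $\Omega_k=\mathbb R$, so that $u^*=0$.

Fix the data, $\sigma$, and one of Algorithms 1.1 and 1.2. We call $q>0$ a *uniform factor* if there are $K,\tau^0>0$ such that
$$J(u^{(\ell)})\le Kq^\ell J(u^{(0)})$$
for all $\ell$, all $u^{(0)}$, all $1\le T<\infty$, and all partitions with $\tau_{\max}\le\tau^0$. Let $q^*$ be the infimum of the uniform factors. Put $n^*:=1/(1-q^*)$ if $q^*<1$, and $n^*:=\infty$ otherwise. Lower bounds for $n^*$ concern estimates that are uniform in mesh and horizon; a single discretisation may converge faster.

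We use a Fourier argument. Related symbols give horizon-independent eigenvalue bounds in predictive control [10]. Let $\bar A:=A-\frac r2I$ and
$$P_t:=\int_0^t\mathrm e^{s\bar A^{\mathsf T}}Q\mathrm e^{s\bar A}ds,\qquad P:=P_\infty .$$
For $\omega\in\mathbb R$, define
$$\boldsymbol y_\omega:=(\mathrm i\omega-\bar A)^{-1}\boldsymbol a,\qquad L(\omega):=\boldsymbol a^{\mathsf T}P\boldsymbol y_\omega,\qquad H(\omega):=\overline{\boldsymbol y}_\omega^{\mathsf T}Q\boldsymbol y_\omega\ge0 .$$
The identity $\bar A^{\mathsf T}P+P\bar A=-Q$ gives $2\operatorname{Re}L=H$.

**Lemma 4.1** *For every $\omega\in\mathbb R$, we have $q^*\ge|\psi(\omega)|^2$, where*
$$\psi=\frac{\sigma-H}{\alpha+\sigma}\ \text{ for Algorithm 1.1},\qquad\psi=\frac{\sigma-\overline L}{\alpha+\sigma+L}\ \text{ for Algorithm 1.2}.$$
*In particular, Algorithm 1.2 satisfies*
$$n^*\ge\frac{(\alpha+\sigma)^2+(\operatorname{Im}L(\omega))^2}{(\alpha+2\sigma)(\alpha+H(\omega))}.\tag{4.1}$$

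**Proof** We identify a control $u$ with $\mathrm e^{-rt/2}u(t)\in L^2(0,T)$. Then $F(u)=\frac12\langle(V+V^*)u,u\rangle$, where
$$(Vf)(t):=\int_0^t\boldsymbol a^{\mathsf T}P_{T-t}\,\mathrm e^{(t-s)\bar A}\boldsymbol a\,f(s)\,ds .$$
The norm of $V$ is bounded independently of $T$. Since $V+V^*\ge0$, we have $\|(\alpha+\sigma+V)^{-1}\|\le1/\alpha$.

Let $\Pi$ be the orthogonal projection onto the transformed step functions. By (3.5), a sweep of Algorithm 1.2 reads
$$(\alpha+\sigma+\Pi V_1\Pi)u'=(\sigma-\Pi V_2\Pi)u .$$
The kernels of $V_1$ and $V_2$ agree with those of $V$ and $V^*$ outside the squares $I_k\times I_k$. On these squares, they represent the state cost incurred on $I_k$ and after $t_{k+1}$, respectively, and they are bounded independently of the partition. Thus $\|V_1-V\|+\|V_2-V^*\|=O(\tau_{\max})$.

Keep $T$ fixed and refine the partition uniformly. Then $\Pi\to I$ strongly. As $V$ is compact, the operators $(\alpha+\sigma+\Pi V_1\Pi)^{-1}(\sigma-\Pi V_2\Pi)$ converge in norm to
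$$B:=(\alpha+\sigma+V)^{-1}(\sigma-V^*).$$
For Algorithm 1.1, only the diagonal squares remain in $V_1$, while $V_1+V_2=V+V^*$ as before. The limit is then $B:=(\sigma-V-V^*)/(\alpha+\sigma)$.

Now let $q$ be a uniform factor. Since $\frac\alpha2\|u\|_r^2\le J(u)\le\frac\alpha2(1+\Lambda)\|u\|_r^2$, passing to the limit gives
$$\|B^\ell\|^2\le K(1+\Lambda)q^\ell\qquad\text{for all }T\ge1 .$$
The same bound holds on the complexified space.

Take $f(t):=\mathrm e^{\mathrm i\omega t}$, so that $\|f\|^2=T$. From $\|\mathrm e^{t\bar A}\|\le c\mathrm e^{-\mu t}$ and $\|P-P_t\|=O(\mathrm e^{-2\mu t})$, we obtain
$$|(Vf-Lf)(t)|+|(V^*f-\overline Lf)(t)|\le K'\big(\mathrm e^{-\mu t}+\mathrm e^{-\mu(T-t)}\big)$$
with $K'$ independent of $T$. Hence $\|Bf-\psi f\|$ is bounded independently of $T$. So is $\|B^\ell f-\psi^\ell f\|$ for each fixed $\ell$. Letting $T\to\infty$ gives $|\psi|^{2\ell}\le K(1+\Lambda)q^\ell$, and $\ell\to\infty$ gives $|\psi|^2\le q$.

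Finally, for Algorithm 1.2,
$$1-|\psi|^2=\frac{(\alpha+2\sigma)(\alpha+H)}{|\alpha+\sigma+L|^2}.$$
As $\operatorname{Re}L\ge0$, (4.1) follows. #

For $\Gamma\ge0$, put
$$\Phi(\theta,\Gamma):=\frac{(1+\theta)^2+\Gamma^2}{1+2\theta}.$$
Then $\Phi(0,\Gamma)=1+\Gamma^2$, and $\Phi(\theta,\Gamma)\ge\max(1,\Gamma)$ for all $\theta\ge0$. The next theorem therefore shows that all orders in the table of Section 1 are attained.

**Theorem 4.1** *(i) There is an absolute constant $c_0>0$ with the following property. For all $\alpha,r,\kappa,\Lambda>0$, $\lambda\ge0$, and $m\in[0,\kappa]$, there is a problem with these parameters and $d=3$, $C=I$, $c=1$ for which Algorithm 1.2 satisfies*
$$c_0\,\Phi(\theta,\Gamma_m)\le n^*\le2\,\Phi(\theta,\Gamma_m)\qquad\text{for all }\sigma\ge0 .$$

*(ii) Let $C$ be a row vector satisfying (2.5), and let $Q=\kappa C^{\mathsf T}C$. For all sufficiently small $\alpha$ and all $\sigma\ge0$, the number $n^*$ of Algorithm 1.2 lies between two positive multiples of $\Phi(\theta,\alpha^{-1+1/(2d)})$. The multiples are independent of $\alpha$ and $\sigma$.*

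*(iii) Let $d=1$, $A=-\lambda$, $C=1$, and $Q=\kappa$. For $\sigma=0$, Algorithm 1.1 has $q^*=\Lambda^2$, and Algorithm 1.2 has $q^*=(\Lambda/(\Lambda+2))^2$. For every $\sigma\ge0$, Algorithm 1.1 has $n^*\ge\Lambda/4$.*

**Proof** By Lemma 2.1, $\eta\to0$ as $\tau^0\to0$. Theorem 3.2 thus gives
$$n^*\le1+\frac{(\theta+\Gamma)^2}{1+2\theta}\le2\Phi(\theta,\Gamma)$$
whenever $\Gamma$ is a coupling constant for all horizons and partitions in question. With Lemma 2.3(b) and (d), this proves the upper bounds in (i) and (ii).

Letting $\omega\to\infty$ in (4.1) gives $n^*\ge(1+\theta)^2/(1+2\theta)$. For the lower bounds in (i) and (ii), it remains to produce the other part of $\Phi$.

(i) Let
$$A:=-\lambda I-\mu\operatorname{diag}(0,1,2),\qquad\boldsymbol a:=a_0(1,1,1)^{\mathsf T},\qquad Q:=mI+\frac{\kappa-m}{450}\boldsymbol g\boldsymbol g^{\mathsf T},$$
where $\boldsymbol g:=(5,-16,13)^{\mathsf T}$ and $3\kappa a_0^2=\alpha\mu^2\Lambda$. Then $\|\boldsymbol g\|^2=450$, $\bar A=-\mu\operatorname{diag}(1,2,3)$, and $P_{kj}=Q_{kj}/(\mu(k+j))$. The vector $\boldsymbol g$ is chosen so that
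$$\sum_{j=1}^3\frac{g_j}{p+j}=\frac{2(p^2+4)}{(p+1)(p+2)(p+3)}.\tag{4.2}$$

Take $\omega=2\mu$. The components of $\boldsymbol y_\omega$ are $a_0/(\mu(j+2\mathrm i))$. By (4.2), $\boldsymbol g^{\mathsf T}\boldsymbol y_\omega=0$, and so $H=m\|\boldsymbol y_\omega\|^2\le\alpha m\Lambda/\kappa$. Furthermore,
$$-\operatorname{Im}L=\frac{a_0^2}{\mu^2}\sum_{j,k}\frac{2Q_{kj}}{(k+j)(j^2+4)} .$$
For the identity in place of $Q$, the double sum is at least $1/5$. For $\boldsymbol g\boldsymbol g^{\mathsf T}$, it equals, by (4.2),
$$\sum_j\frac{4g_j}{(j+1)(j+2)(j+3)}=4\Big(\frac5{24}-\frac{16}{60}+\frac{13}{120}\Big)=\frac15 .$$
Hence $|\operatorname{Im}L|\ge\kappa a_0^2/(2250\mu^2)=\alpha\Lambda/6750$. As $\Gamma_m^2\le4\Lambda^2/(1+m\Lambda/\kappa)$, inequality (4.1) gives
$$n^*\ge\frac{\Gamma_m^2}{4\cdot6750^2\,(1+2\theta)} .$$
The assertion follows with $c_0=1/(8\cdot6750^2)$, a value we have not tried to optimise.

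(ii) Condition (2.5) also holds for $\bar A$. Expanding the resolvent for $\omega\to\infty$ therefore gives
$$H(\omega)=O(\omega^{-2d}),\qquad L(\omega)=\frac{\boldsymbol a^{\mathsf T}P\boldsymbol a}{\mathrm i\omega}+O(\omega^{-2}).$$
Here $\boldsymbol a^{\mathsf T}P\boldsymbol a>0$, because $C\mathrm e^{t\bar A}\boldsymbol a$ does not vanish identically. With $\omega=\alpha^{-1/(2d)}$, inequality (4.1) bounds $n^*$ from below by a positive multiple of $\alpha^{-2+1/d}/(1+2\theta)$.

(iii) Here $H(0)=2L(0)=\alpha\Lambda$. For $\sigma=0$, Lemma 4.1 with $\omega=0$ gives both lower bounds for $q^*$. The upper bound for Algorithm 1.1 follows from Theorem 3.1. For Algorithm 1.2, Lemma 2.3(c) with $m=\kappa$ provides coupling constants that tend to $\Lambda/(2\sqrt{1+\Lambda})$ as $\tau^0\to0$. The factor in (3.3) then tends to $\Lambda^2/(\Lambda+2)^2$.

For Algorithm 1.1 and arbitrary $\sigma$, the choices $\omega\to\infty$ and $\omega=0$ give
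$$\sqrt{q^*}\ge\frac{\max(\theta,|\Lambda-\theta|)}{1+\theta}\ge\frac\Lambda{\Lambda+2}.$$
Thus $n^*\ge(\Lambda+2)^2/(4\Lambda+4)\ge\Lambda/4$. #

The threshold in (3.2) cannot be raised either.

**Proposition 4.1** *Let $\theta\ge0$ and $\eta_0>1+2\theta$. There is a problem with $d=N=1$, $T=\infty$, and $\eta\le\eta_0$ for which Algorithm 1.2 diverges for some $u^{(0)}$.*

**Proof** Take $A=-1$, $\boldsymbol a=C=\lambda=\alpha=1$, $t_1=\tau$, and $Q=\kappa=2\eta_0/\tau$. Lemma 2.1 gives $\eta\le\eta_0$ for every $r>0$. Put
$$d_k:=\kappa\int_{I_k}\mathrm e^{-rt}\boldsymbol h_k^2\,dt,\qquad f_0:=\kappa\int_{I_1}\mathrm e^{-rt}\boldsymbol h_0^2\,dt,\qquad s:=\kappa\int_{I_1}\mathrm e^{-rt}\boldsymbol h_0\boldsymbol h_1\,dt .$$
The iteration matrix is $B=I-M^{-1}W$ with
$$M=\begin{pmatrix}(1+\theta)w_0+d_0&0\\ s&(1+\theta)w_1+d_1\end{pmatrix},\qquad W=\begin{pmatrix}w_0+d_0+f_0&s\\ s&w_1+d_1\end{pmatrix}.$$
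Therefore,
$$\det M\,\det(I+B)=\big((1+2\theta)w_0+d_0-f_0\big)\big((1+2\theta)w_1+d_1\big)+s^2 .$$
As $r\to0$, the first bracket tends to
$$(1+2\theta)\tau+\kappa\int_0^\tau(1-\mathrm e^{-t})^2dt-\frac\kappa2(1-\mathrm e^{-\tau})^2=(1+2\theta-\eta_0)\tau+O(\tau^2).$$
Fix $\tau$ so small that this is negative. As $r\to0$, the second bracket tends to infinity, while $0\le s\le\kappa$. Hence $\det(I+B)<0$ for small $r$, and $B$ has a real eigenvalue below $-1$. #

## 5 Consequences for a global warming model

The experiments in [3, Section 5] concern the Nordhaus model in the form considered by Wirl [16]. Its state consists of the greenhouse gas concentration $x$ and the rise in temperature $y$. With the parameters of [3],
$$\dot x=-\zeta x-0.04\,u+12.5,\qquad\dot y=0.02\,(0.0011\,x-y-3),\qquad x(0)=2746,\quad y(0)=0,$$
where $\zeta\ge0$, $\alpha=0.08$, and $r=0.03$. We evaluate our bounds for these data and report no new experiments.

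The cost depends on $y$ only, so we take $C=(0,1)$. Assumption (A1) holds with $\lambda=0$, whence $\mu=0.015$. Solving the homogeneous system gives
$$|C\mathrm e^{tA}\boldsymbol a|\le4.4\cdot10^{-5}\,(1-\mathrm e^{-0.02t}).$$
Thus $|\boldsymbol a|_*\le4.4\cdot10^{-5}$ and $K_{r/2}\le\frac47\cdot4.4\cdot10^{-5}/\mu$. Condition (2.5) holds with $d=2$.

**(1)** For the quadratic cost $z=7500\,y^2$, we have $m=\kappa=15000$ and $\Lambda\le1.6134$. Let $\sigma=0$. Theorem 3.1 gives $\rho_2<0.53$. Theorem 3.2 with $\eta\le\Lambda/4$ and $\Gamma=\Lambda/2$ gives $\rho<0.72$.

Both algorithms therefore converge for *every* partition and *every* horizon, including $T=\infty$. This proves the convergence that was observed in [3] but lay outside the theory given there.

**(2)** Keep the quadratic cost and let $\alpha\to0$. By Theorem 4.1(ii), the uniform number of sweeps of Algorithm 1.2 without control bounds has the exact order $\alpha^{-3/2}$ for $\sigma=0$ and $\alpha^{-3/4}$ for the best $\sigma$. The upper bounds remain valid with control bounds.

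**(3)** Consider the exponential cost $z=\mathrm e^{3.7066\,y}$ with controls in $[0,M]$. In [3], Algorithm 1.2 failed for $N=10$ and $T\ge275$, and increasing $N$ was reported not to help. By Corollary 3.1(i), with exact integration, sufficient refinement must help for every finite $T$.

For an explicit bound, note that $u\ge0$ implies $x(t)\le2746+12.5\,t$. Consequently,
$$y(t)\le0.0206+0.01375\,\big(t-50(1-\mathrm e^{-0.02t})\big).$$
For $T=275$, this gives $y\le3.118$, so we may take $\kappa=1.44\cdot10^6$. Lemma 2.1 yields $\eta\le1.162\,\tau$. Hence Algorithm 1.2 converges without regularisation, from every admissible starting value, as soon as $\tau\le0.85$.

## 6 Conclusions

For linear dynamics satisfying (A1) and convex costs satisfying (A2), the sequential sweep of Emmrich and Schmitt needs only a restriction on the time steps, and none on the size of the data. Its rate is governed by a single coupling constant, which can be bounded independently of the partition and, for a given bound on the Hessian, of the horizon.

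Without regularisation, the number of sweeps grows like the square of this constant. With a suitable prox parameter, it grows only linearly, so the prox term accelerates the iteration besides stabilising it. Algorithm 1.3 achieves the latter order with linear work per sweep and on any partition.

The threshold in (3.2) is sharp, and so are the orders for Algorithm 1.2 among estimates uniform in mesh and horizon. Nonlinear dynamics, and Hessians that are unbounded along the admissible trajectories, remain outside the present analysis.
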